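# Balancing Without Inversion: A Sharp Environment Threshold for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can fail in a new domain when the correlation between the label and a hidden covariate changes. Training on a balanced distribution, in which the two are independent, removes this correlation. We ask how many environments are needed to find that distribution when the input comes from an unknown noisy mechanism that cannot be inverted. With $m$ labels, $n$ covariate values and $K$ environments, the answer depends on the rank $\rho$ of the posterior table $p(z,y\mid x)$. For regular mechanisms with $\rho<\min(m,n)$, generic environments identify the balanced distribution if $mK>\rho(m+n-\rho)$, outside two explicit families. They do not identify it if $mK<\rho(m+n-\rho)$. The usual conditional independence assumption is the case $\rho=1$, where two environments suffice whenever $n<m$. The proof extends the projective reconstruction theorem of computer vision from rank one to higher rank. It also gives a balancing method that only post-processes an ordinary classifier and keeps its pointwise rate of convergence.

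## 1 Introduction

Accurate classifiers often depend on attributes, such as background or color, whose relation to the label differs between domains. When the attribute is recorded, the training data can be reweighted until it is independent of the label (Makar et al., 2022; Puli et al., 2022). Usually it is not recorded, and we know only which environment each example came from.

X. Wang et al. (2023) propose to learn the attribute from several environments and then balance on it. Their theory suggests that labels can substitute for environments, because it only asks for many label–environment *pairs*. This would be valuable, since benchmarks have up to hundreds of classes and only a few domains. However, their identifiability theorem assumes an injective decoder with known additive noise, and it is false as stated (Example 2.2). Nothing in its hypotheses ties the covariate of one class to that of another.

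In this paper, we show that a low-rank posterior supplies the missing tie, and that no decoder or noise model is then needed. Each class sees its own column of the posterior table through an unknown linear map, with one coordinate per environment. The class acts as an uncalibrated camera. With enough classes, the low rank calibrates all the cameras and reveals the table.

We make four contributions. (1) We prove that the balanced distribution is identifiable above the threshold $mK=\rho(m+n-\rho)$, outside two explicit families. Under an anchor condition, the minimax classifiers are identifiable too. (2) We prove that below the threshold every regular mechanism is unidentifiable, even if the covariate distributions are revealed. (3) We extend the reconstruction theorem of Hartley and Schaffalitzky (2009), which corresponds to $\rho=1$, to higher rank. (4) We give a balanced sampling algorithm whose error is linear in that of a classifier for label and environment.

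## 2 Preliminaries

**Problem Setting.** The input $X$ takes values in a standard Borel space. The label is $Y\in[m]$ and the hidden covariate is $Z\in[n]$, with $m,n\ge2$. The *mechanism* $p(x\mid y,z)$ is shared by all environments, while the law of $(Y,Z)$ may change arbitrarily. Let $\mathcal F$ be the resulting family of laws of $(X,Y)$. We observe $K$ members of $\mathcal F$, each giving positive probability to every label.

Let $W(x)=[p(x\mid y,z)]_{z,y}$ be the $n\times m$ table of densities, with columns $w_y(x)$. Let $C_y=[p^e(z\mid y)]_{e,z}$, a $K\times n$ stochastic matrix, and write $C=(C_1,\dots,C_m)$. The training distributions reveal

$$
\big(p^e(x\mid y)\big)_{e=1}^K=C_y\,w_y(x),\qquad y\in[m]. \tag{1}
$$

A *model* is a pair $(C,W)$, and both parts are unknown. "Almost every $C$" refers to Lebesgue measure on stochastic matrices.

**Balanced Distribution.** Let $\bar p_y$ be the average of the rows of $C_y$, and let $\bar p=\frac1m\sum_y\bar p_y$ be the pooled covariate distribution.

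**Definition 2.1.** The **balanced distribution** is $p^B(x,y)=\frac1m\,\bar p\cdot w_y(x)$. The **balanced classifier** is $p^B(y\mid x)$.

This is the definition of X. Wang et al. (2023), with the covariate marginal chosen to be $\bar p$. Their Theorem 3.3, stated for a continuous covariate, does not establish that it can be learned.

**Example 2.2.** Let $Y\in\{1,2\}$ and $Z\mid y,e\sim\mathcal N(\mu_{e,y},1)$, with generic means. Let $X=(Z,Y)+\epsilon\in\mathbb R^2$, with Gaussian $\epsilon$. The covariate $Z'=Z-Y$ and the decoder $(y,z')\mapsto(z'+y,y)$ produce the same data in any number of environments. Both models satisfy the hypotheses of that theorem. Its conclusion would give $x_1=A(x_1-y)+c$ for all $x_1$ and both $y$, which is impossible. The balanced distributions also differ: one makes $X_1$ independent of $Y$, and the other does so for $X_1-Y$. The published proof subtracts identities for different labels, although they hold on disjoint sets.

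**Interaction Rank.** Under the uniform prior on $(Z,Y)$, the posterior table at $x$ is $W(x)/\|W(x)\|_1$, where $\|\cdot\|_1$ is the sum of the entries.

**Definition 2.3.** A mechanism has **interaction rank** at most $\rho$ if $\operatorname{rank}W(x)\le\rho$ almost everywhere. It is **regular of rank $\rho$** if the posterior table of a random input has a density on the manifold of rank-$\rho$ matrices whose entries sum to one.

Rank one means exactly that $Y\perp Z\mid X$ after balancing. This is the condition used in the minimax theorem of X. Wang et al. (2023). In this case the balanced classifier does not depend on the covariate marginal. More generally, the rank is at most $\rho$ if $Y$ and $Z$ are independent given $X$ and a hidden variable with $\rho$ states.

Regularity says that the posterior varies in all the directions that its rank allows. The class of regular mechanisms is nonparametric, and it is preserved by every injective measurable transformation of $X$.

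## 3 Method

We first determine when the training distributions identify the model. We then turn identification into sampling weights. All proofs are in Appendix A.

### 3.1 Latent Covariate Learning

**Definition 3.1.** The tuple $(m,n,K,\rho)$ is **admissible** if $1\le\rho<\min(m,n)$,

$$
mK>\rho(m+n-\rho), \tag{2}
$$

and it belongs to neither of the following families:

- **(a)** $\rho=m-1\ge2$ and $K<n$;
- **(b)** $\rho=1$, $K=2$ and $m=n\ge3$.

**Theorem 3.2 (Identifiability).** *Let $(m,n,K,\rho)$ be admissible. For almost every $C$, the following holds for every regular mechanism $W$ of rank $\rho$. If a model $(C',W')$ of interaction rank at most $\rho$ has the same training distributions, then there is an invertible matrix $G$ with $G\mathbf 1=\mathbf 1$ such that*

$$
C_y=C'_yG\ \text{ for all }y,\qquad W'(x)=GW(x)\ \text{ almost everywhere}.
$$

*In particular, the two models have the same balanced distribution.*

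The competing model need not be generic or regular. The essential point is that one matrix $G$ serves all labels. For $\rho=1$ the theorem asks for $\lceil n/m\rceil+1$ environments, or three when $m=n\ge3$.

Say that the mechanism has *anchors* if, for each $z$, the posterior probability of $Z=z$ has essential supremum one.

**Corollary 3.3.** *In Theorem 3.2, suppose that $W$ has anchors. Then $W$ can be recovered from the training distributions up to a permutation of the covariate values. Hence so can $\mathcal F$, and so can the minimax classifiers over $\mathcal F$ for any loss.*

The threshold cannot be lowered, even for a learner who is told $C$.

**Theorem 3.4 (Converse).** *Let $1\le\rho\le\min(m,n)$ and $mK<\rho(m+n-\rho)$. For almost every $C$ and every regular mechanism $W$ of rank $\rho$, there is a regular mechanism $W'$ of rank $\rho$ such that $(C,W)$ and $(C,W')$ have the same training distributions, while their balanced classifiers differ at almost every input.*

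The condition $\rho<\min(m,n)$ is also necessary. At full rank, we can permute the covariate values for label 1 alone. This preserves regularity and the data. For almost every $C$ it changes $\bar p$, and therefore $p^B(x\mid Y=2)$, whatever the value of $K$.

Theorem 3.2 rests on a geometric result. Let $D$ be the variety of complex $n\times m$ matrices of rank at most $\rho$. It is irreducible of dimension $\rho(m+n-\rho)$. For any complex $K\times n$ matrices $C_1,\dots,C_m$, put

$$
\Phi_C(W)=(C_1w_1,\dots,C_mw_m),\qquad V_C=\overline{\Phi_C(D)}\subset\mathbb C^{mK}.
$$

By (1), the training densities at each input form a point of $V_C$.

**Theorem 3.5 (Reconstruction).** *Let $(m,n,K,\rho)$ be admissible. There is a nonempty Zariski-open set $\mathcal U$ of tuples $C$, invariant under $C_y\mapsto T_yC_yG$ for invertible $T_y$ and $G$, with two properties.*

1. *If $C\in\mathcal U$, then every $W$ outside a proper subvariety of $D$ is the only preimage of $\Phi_C(W)$ in $D$.*
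2. *If $C,C'\in\mathcal U$ and $V_C=V_{C'}$, then $C_y=\lambda_yC'_yG$ for one invertible $G$ and nonzero scalars $\lambda_y$.*

Inequality (2) is the count one would expect for recovering $W$ from *known* maps $C_y$. Part 2 shows that unknown maps require no further environment.

### 3.2 Balanced Mini-batch Sampling

Pool the training distributions, giving each pair $(e,y)$ equal weight. Under this law, the posterior of $(E,Y)$ and the importance weights leading to $p^B$ are

$$
\eta(C,W)=\frac{\Phi_C(W)}{\|\Phi_C(W)\|_1},\qquad \omega_y(C,W)=\frac{\bar p\cdot w_y}{\bar p_y\cdot w_y},
$$

evaluated at $W=W(x)$. We set $\omega_y=1$ if $w_y=0$, and write $\eta(x)$ and $\omega(x)$ for the true values. Estimating $\eta(x)$ is ordinary supervised learning.

Fix $0<\tau<1/n$. Let $\mathcal C$ be the set of stochastic tuples $C$ with all entries at least $\tau$. Let $\mathcal W$ be the closure of the set of positive rank-$\rho$ matrices whose entries sum to one.

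> **Algorithm 1: Balanced sampling by low-rank calibration.**
>
> **Input:** an estimate $\hat\eta$ of the posterior of $(E,Y)$, and $n,\rho,\tau$.
>
> 1. Draw $M=mKn$ reference inputs $x_1,\dots,x_M$ from the pooled law.
> 2. For a training pair $(x_0,y)$, minimize $\sum_{i=0}^M\|\eta(C',W'_i)-\hat\eta(x_i)\|^2$ over $C'\in\mathcal C$ and $W'_0,\dots,W'_M\in\mathcal W$.
> 3. Set $\hat\omega(x_0)=\omega(C',W'_0)$ at a minimizer.
> 4. Fill mini-batches by sampling pooled training pairs with probability proportional to $\hat\omega_y(x_0)$.

**Theorem 3.6.** *Let $(m,n,K,\rho)$ be admissible. For almost every $C\in\mathcal C$ and every regular mechanism of rank $\rho$, if $x_0,\dots,x_M$ are independent pooled inputs, then*

$$
\|\hat\omega(x_0)-\omega(x_0)\|\le A\max_{0\le i\le M}\|\hat\eta(x_i)-\eta(x_i)\|.
$$

*The factor $A$ is almost surely finite. Given $\tau$, it depends only on $C$ and the posterior tables at $x_0,\dots,x_M$.*

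Thus an error of $O_P(\delta)$ in $\hat\eta$ at a random input gives an error of $O_P(\delta)$ in the weights. The weights lie in $[\tau,1/\tau]$. So as $\delta\to0$, the total variation distance between the reweighted pooled law and $p^B$ tends to zero in probability.

## 4 Examples

**Regular mechanisms.** Let $X=\alpha_{I,Y}+\beta_{I,Z}+\epsilon$, where $I$ is uniform on $[\rho]$ and $\epsilon$ is standard Gaussian. Suppose that all the vectors $\alpha_{i,y},\beta_{i,z}$ are linearly independent, and that every $\alpha$ is orthogonal to every $\beta$. Then $W(x)$ is proportional to a product of positive $n\times\rho$ and $\rho\times m$ matrices whose entries have a joint density. This mechanism is regular of rank $\rho$ and has anchors. It stays regular if $Y$ and $Z$ are first corrupted by unknown invertible confusion matrices, and if $X$ is then distorted by any injective measurable map.

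**A closed form.** Take $m=n=K=2$ and $w_y(x)=a_y(x)b(x)$. Let $P^e$ have rows $p^e(\cdot\mid y)$, and write

$$
Q=P^2(P^1)^{-1}=\begin{pmatrix}1-q_1&q_1\\ q_2&1-q_2\end{pmatrix},\qquad t_y(x)=\frac{p^2(x\mid y)}{p^1(x\mid y)}.
$$

The vector $v=P^1b(x)$ satisfies $Qv=\operatorname{diag}(t)v$. So the observable pairs $(t_1,t_2)$ lie on the hyperbola $(t_1-1+q_1)(t_2-1+q_2)=q_1q_2$, whose asymptotes reveal $q_1$ and $q_2$. The balanced odds are then

$$
\frac{p^B(1\mid x)}{p^B(2\mid x)}=\frac{p^1(x\mid1)}{p^1(x\mid2)}\cdot\frac{t_1(x)-1+q_1}{q_1}.
$$

**Environment counts.** Theorems 3.2 and 3.4 give the following exact values. The last three rows use the class counts of OfficeHome and DomainNet only to indicate scale.

| Labels $m$ | Covariate values $n$ | Rank $\rho$ | Least sufficient $K$ |
|---|---|---|---|
| 2 | 100 | 1 | 51 |
| 10 | 100 | 1 | 11 |
| 10 | 100 | 2 | 22 |
| 65 | 130 | 1 | 3 |
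| 345 | 1380 | 1 | 5 |
| 345 | 200 | 3 | 5 |

## 5 Related Work

The number of environments needed for invariant learning is best understood in linear models (Arjovsky et al., 2019; Rosenfeld et al., 2021; Chen et al., 2022). For Gaussian features under injective linear mixing, H. Wang et al. (2023) show that $\lceil d_s/m\rceil+1$ environments remove $d_s$ spurious dimensions. This is the closest precedent for the saving by a factor of $m$. In nonlinear models, Khemakhem et al. (2020) assume an injective decoder with known noise. Li et al. (2023) count label–environment pairs under a smooth invertible decoder and conditionally independent latent coordinates. Our results concern a finite covariate and use none of these assumptions.

Other work on finite hidden variables uses proxies (Alabdulmohsin et al., 2023), or anchors together with at least as many environments as hidden values (Roberts et al., 2022). The idea of factorizing the output of an environment classifier appears in the latter paper. Theorem 3.2 needs neither proxies nor anchors, and it allows $K$ to be far smaller than $n$.

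For $\rho=1$, equation (1) is the projective camera equation, and the label likelihoods are the projective depths of Sturm and Triggs (1996). Theorem 3.5 for $\rho=1$, including exception (b), is due to Hartley and Schaffalitzky (2009). Ito et al. (2020) reprove it by birational geometry, and we follow them in studying the divisors over the camera centers. The case $(n,K,\rho)=(4,3,2)$ describes points moving along lines. Avidan and Shashua (2000) recover such lines from five known cameras. We know of no earlier version of part 2 for general $\rho$, and of no earlier use of these results for balancing.

## 6 Conclusion

Labels can substitute for environments without any invertibility of the data-generating mechanism. The required number of environments is about $\rho+\rho(n-\rho)/m$, where $\rho$ measures how label and covariate interact in the posterior. Above this threshold, apart from two families, balancing is a finite-dimensional correction of an ordinary classifier. Below it, no amount of training data determines the balanced classifier.

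## A Proofs

"General" means outside a proper Zariski-closed subset. Besides the theorems on fiber dimension and constructible images, we use three standard facts over $\mathbb C$:

- A generically injective rational map is birational onto its image.
- A rational map from a smooth variety to a projective variety is defined outside codimension two.
- A section of a vector bundle on a smooth variety extends across a subset of codimension two.

For dimension and stratification of semialgebraic sets, see Bochnak et al. (1998).

### A.1 Reconstruction

#### A.1.1 Three lemmas

**Lemma A.1.** *Let $\rho<\min(m,n)$, and let $G_1,\dots,G_m$ be invertible. If $(w_y)_y\mapsto(G_yw_y)_y$ maps $D$ into $D$, then the $G_y$ are proportional.*

*Proof.* Suppose that $G_1v$ and $G_2v$ are independent. Put $w_1=w_2=v$. Choose $w_3,\dots,w_{\rho+1}$ so that $G_1w_1,\dots,G_{\rho+1}w_{\rho+1}$ are independent, and set the other columns to zero. This matrix is in $D$ and its image is not. Hence every nonzero vector is an eigenvector of $G_1^{-1}G_2$, which is therefore scalar. The same holds for every pair of labels. ∎

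For matrices $U_y$ with $r$ columns and nonzero vectors $w_y\in\mathbb C^\rho$, define

$$
\mathcal K=\{\Gamma\in\mathbb C^{r\times\rho}:U_y\Gamma w_y=0\text{ for all }y\}.
$$

Let $\mathcal K_{-y}$ be the same space with the conditions of label $y$ omitted.

**Lemma A.2.** *Suppose that any $\rho$ of $w_1,\dots,w_m$ are independent, where $m\ge\rho$. If the $U_y$ are general matrices with $s_y$ rows, $0\le s_y\le r$, then $\dim\mathcal K=(\rho r-\sum_ys_y)_+$.*

*Proof.* The dimension is always at least this number, so one example suffices. List all rows label by label, and let the $i$-th be the coordinate vector with index $i$ modulo $r$. Each row of $\Gamma$ must then annihilate the vectors $w_y$ assigned to it. These have distinct labels because $s_y\le r$. The numbers assigned to different rows differ by at most one, so they are all at most $\rho$ or all at least $\rho$. Both cases give the formula. ∎

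**Lemma A.3.** *Let $1\le s<r$ and $c=ms-\rho r\ge1$. Suppose that $\rho=1$ or $\rho\le m-2$, and let each $U_y$ have $s$ rows. Outside a set of codimension at least two in the space of all $(U,w)$, we have $\mathcal K=0$. If $(c,s)\neq(1,1)$, we also have $\dim\mathcal K_{-y}<s$ for all $y$ outside such a set.*

*Proof.* Each assertion fails on a closed set, which is proper by Lemma A.2. Suppose that one of these sets contains an irreducible hypersurface $F=\{f=0\}$.

*Case 1: $f$ depends on a row $u$ of some $U_j$.* At a general point of $F$, the variables other than $u$ are general. The other $ms-1\ge\rho r$ rows already force $\mathcal K=0$. So the failure is $\dim\mathcal K_{-y}\ge s$ for some $y$, and $(c,s)\ne(1,1)$. We have $y\ne j$, since otherwise the data defining $\mathcal K_{-y}$ would be general.

Let $\mathcal K^0\supset\mathcal K_{-y}$ be obtained by omitting both label $y$ and row $u$. By Lemma A.2, $\dim\mathcal K^0=(s-c+1)_+$. Hence $c=1$, $s\ge2$ and $\mathcal K_{-y}=\mathcal K^0$. In particular, $u$ annihilates the subspace $\mathcal K^0w_j\subset\mathbb C^r$.

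Now replace $u$ by two general rows. Since $s+1\le r$, Lemma A.2 shows that they cut $\mathcal K^0$ down to dimension $s-2$. Therefore $\dim(\mathcal K^0w_j)\ge2$. For general values of the other variables, $F$ thus confines $u$ to codimension two. This is impossible for a hypersurface.

*Case 2: $f$ depends only on $w$.* By Lemma A.2, some set $S$ of $\rho$ labels has dependent vectors on $F$. So $2\le\rho\le m-2$ and $f=\det(w_y)_{y\in S}$, up to a constant. At a general point of $F$, all other sets of $\rho$ vectors are independent. Moreover,

$$
(m-\rho)s>\frac{(m-\rho)\rho r}{m}\ge r.
$$

Fix any $y$ and delete one row of $U_y$. At least $\rho r$ rows remain, and at least $r$ of them belong to labels outside $S$. List those labels first, and apply the assignment of Lemma A.2 to the first $\rho r$ rows. Every row of $\Gamma$ receives a set of $\rho$ distinct labels other than $S$, so $\Gamma=0$.

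Thus, for general $U$, we have $\mathcal K=0$ even when label $y$ has only $s-1$ rows. This also gives $\dim\mathcal K_{-y}\le s-1$. Neither assertion fails on $F$, a contradiction. ∎

#### A.1.2 Proof for Theorem 3.5

If $K\ge n$, let $\mathcal U$ consist of the tuples with all $C_y$ injective. Part 1 is immediate. If $V_C=V_{C'}$, then $C_y$ and $C'_y$ have the same image, so $C_y=C'_yG_y$ with $G_y$ invertible. The map $(w_y)\mapsto(G_yw_y)$ preserves $D$, and Lemma A.1 gives part 2.

From now on let $K<n$, and put

$$
r=n-\rho,\qquad s=K-\rho,\qquad c=ms-\rho r=mK-\dim D.
$$

Admissibility gives the hypotheses of Lemma A.3. It also gives $\rho\ge2$ when $c=s=1$.

**Step I: the differential.** Let $\mathrm{Gr}$ be the Grassmannian of $\rho$-dimensional subspaces of $\mathbb C^n$. Define the smooth irreducible projective variety

$$
P=\{(\Pi,\ell_1,\dots,\ell_m):\Pi\in\mathrm{Gr},\ \ell_y\subset\Pi\text{ a line}\}.
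$$

The projective form of $\Phi_C$ is the rational map

$$
\phi_C:P\dashrightarrow(\mathbb P^{K-1})^m,\qquad(\Pi,\ell)\mapsto(C_y\ell_y)_y.
$$

Consider a point where every $C_y$ is injective on $\Pi$. Choose $w_y$ spanning $\ell_y$, and let $U_y:\mathbb C^n/\Pi\to\mathbb C^K/C_y\Pi$ be induced by $C_y$. In bases, $U_y$ is an $s\times r$ matrix.

A tangent vector to $P$ consists of $\Gamma\in\operatorname{Hom}(\Pi,\mathbb C^n/\Pi)$ and vectors $\dot w_y$ modulo $\ell_y$, with $\dot w_y\equiv\Gamma w_y\pmod\Pi$. Given $\Gamma$, the condition $C_y\dot w_y\in C_y\ell_y$ is solvable exactly when $U_y\Gamma w_y=0$, and the solution is then unique. Write $\phi_{C,-y}$ for $\phi_C$ with factor $y$ omitted. We obtain

$$
\ker d\phi_C\cong\mathcal K,\qquad \dim\ker d\phi_{C,-y}=\rho-1+\dim\mathcal K_{-y}. \tag{3}
$$

At a rank-$\rho$ matrix with column space $\Pi$, tangent vectors to $D$ have the same description without the quotient by $\ell_y$. So also $\ker d\Phi_C\cong\mathcal K$.

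**Step II: properties of general $C$.** We claim that general $C$ satisfies the following.

- **(G1)** Part 1 of the theorem holds.
- **(G2)** Outside codimension two in $P$, all $C_y$ are injective on $\Pi$ and the conclusions of Lemma A.3 hold.
- **(G3)** For $J\subset[m]$, the condition "$C_y\ell_y=0$ for all $y\in J$" has codimension at least $K|J|$ in $P$. The condition "$\Pi\cap\ker C_y\ne0$ for all $y\in J$" has codimension at least $(s+1)|J|$ in $\mathrm{Gr}$.
- **(G4)** If $c=s=1$, then all $\mathcal K_{-y}$ vanish at a general point. Moreover, outside codimension two in $\mathrm{Gr}$, any $r+1$ of the linear forms $U_y$ have zero common kernel.

For (G2)–(G4), it suffices to prove the codimension bounds with $C$ varying too, and then take a general fiber over $C$. By symmetry we may fix $\Pi$.

The equation $C_y\ell_y=0$ imposes $K$ conditions on $C_y$. Noninjectivity of the $K\times\rho$ matrix $C_y|_\Pi$ has codimension $s+1\ge2$. This proves (G3).

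Once injective restrictions $C_y|_\Pi$ are fixed, the remaining entries of $C$ map linearly onto all tuples $(U_y)$. So Lemma A.3 proves (G2). Lemma A.2 proves the first part of (G4). The second part holds because $(r+1)\times r$ matrices lose rank in codimension two.

For (G1), fix $y$ and delete the last row $u$ of $C_y$. By Step I and Lemma A.2, the remaining map on $D$ has injective differential at a general point, since $ms-1\ge\rho r$. Its fiber through a general $W$ is therefore finite. For general $u$, a member $W'$ of this fiber with $u\cdot w'_y=u\cdot w_y$ has $w'_y=w_y$.

Hence the constructible set of pairs $(C,W)$ for which $\Phi_C(W)$ determines $w_y$ is dense, and it contains a nonempty open set. Intersecting over $y$ gives (G1).

All four properties are invariant under $C_y\mapsto T_yC_yG$. Take a nonempty open set on which they hold, and let $\mathcal U$ be the union of its translates.

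Now let $C,C'\in\mathcal U$ with $V_C=V_{C'}$. By (G1), $\phi_C$ and $\phi_{C'}$ are birational onto the same variety. We get a birational map

$$
\theta=\phi_{C'}^{-1}\circ\phi_C:P\dashrightarrow P,\qquad(\Pi,\ell)\mapsto(\Pi',\ell').
$$

Both $\theta$ and $\phi_C$ are defined outside codimension two. There, continuity gives $C'_y\ell'_y\subset C_y\ell_y$. The next two steps prove that

$$
C'_y\ell'_y\ne0\ \text{ for all }y,\text{ outside codimension two in }P. \tag{4}
$$

**Step III: proof of (4) when $(c,s)\ne(1,1)$.** Suppose that $C'_y\ell'_y=0$ along an irreducible hypersurface $F\subset P$. Then $\phi_C(F)$ lies in the projection $B$ to $(\mathbb P^{K-1})^m$ of

$$
\{(\Pi',\ell',\xi)\in P\times(\mathbb P^{K-1})^m: C'_y\ell'_y=0,\ \ C'_j\ell'_j\subset\xi_j\text{ for all }j\}.
$$

Stratify this set by $J=\{j:C'_j\ell'_j=0\}$, which contains $y$. By (G3), each stratum has dimension at most

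$$
\dim P-K|J|+(K-1)|J|\le\dim P-1.
$$

No condition restricts $\xi_y$. So $B$ is a product with the $y$-th factor $\mathbb P^{K-1}$, and the same is true of each irreducible component of $B$.

By (G2) and (3), $d\phi_C$ is injective at a general point of $F$. The closure of $\phi_C(F)$ thus has dimension $\dim P-1$, and it is a component of $B$. Consequently the fibers of $\phi_{C,-y}$ on $F$ have dimension at least $K-1$. But at a general point of $F$, (G2) and (3) give

$$
\dim\ker d\phi_{C,-y}<\rho-1+s=K-1.
$$

This contradiction proves (4).

**Step IV: proof of (4) when $c=s=1$.** Here $\rho\ge2$ and $m=\rho r+1$. At a general point, $\mathcal K_{-y}=0$. So the tangent space of $V_C$ at $\Phi_C(W)$ meets the $y$-th summand of $(\mathbb C^K)^m$ exactly in $C_y\Pi$. The same holds for $C'$, and hence

$$
C_y\Pi=C'_y\Pi'\quad\text{for all }y. \tag{5}
$$

By (G4), $\Pi'=\bigcap_y(C'_y)^{-1}(C_y\Pi)$ at a general point. Thus $\Pi'=\vartheta(\Pi)$ for a rational map $\vartheta:\mathrm{Gr}\dashrightarrow\mathrm{Gr}$, defined outside codimension two.

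Let $F\subset\mathrm{Gr}$ be an irreducible hypersurface. Let $J$ be the set of labels $y$ for which $C'_y$ is not injective on $\vartheta(\Pi)$ for general $\Pi\in F$. Suppose that $J\ne\emptyset$. By (G3),

$$
0\le\dim\vartheta(F)\le\rho r-2|J|<\dim F.
$$

So $\vartheta|_F$ has fibers of positive dimension, and $m-|J|\ge\rho r/2+1\ge r+1$.

For $y\notin J$, equation (5) extends by continuity to general points of $F$. Hence $C_y\Pi$ is constant along these fibers. A nonzero tangent vector $\Gamma$ to a fiber then satisfies $U_y\Gamma=0$ for at least $r+1$ labels, contrary to (G4).

Therefore $J=\emptyset$ for every $F$. So every $C'_y$ is injective on $\Pi'$ outside codimension two, which gives (4).

**Step V: linearity.** Where (4) holds, define $\psi_y:\ell_y\to\mathbb C^n$ by

$$
\psi_y(w)\in\ell'_y,\qquad C'_y\psi_y(w)=C_yw.
$$

This is a regular section of $\operatorname{Hom}(\ell_y,\mathbb C^n)$ outside codimension two, so it extends to $P$. The projection $(\Pi,\ell)\mapsto\ell_y$ is a fiber bundle over $\mathbb P^{n-1}$ with connected projective fibers. The section therefore descends to a section of $\mathcal O(1)^{\oplus n}$. In other words, $\psi_y(w)=G_yw$ for a constant matrix $G_y$.

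It follows that $C_y=C'_yG_y$. Since $\theta$ is dominant, the lines $\ell'_y=G_y\ell_y$ are dense in $\mathbb P^{n-1}$, so $G_y$ is invertible. The vectors $G_yw_y$ all lie in $\Pi'$. Hence $(w_y)\mapsto(G_yw_y)$ maps a dense subset of $D$, and so all of $D$, into $D$. Lemma A.1 completes the proof. ∎

### A.2 Latent Covariate Learning

#### A.2.1 Proof for Theorem 3.2

**Step I: arbitrary competitors.** Stack the $C_y$ into an $mK\times n$ matrix with column space $L$. The variety $V_C$ depends only on $L$, so we write $V_L$. Unit row sums give $\mathbf 1\in L$. Let $\mathcal G$ be the manifold of real $n$-dimensional subspaces containing $\mathbf 1$. Let $\Lambda\subset\mathbb R^{mK}$ be the $m$-dimensional space of vectors that are constant on each label block.

Let $\mathcal G^\circ$ consist of those $L\in\mathcal G$ that come from $\mathcal U$ and satisfy $L\cap\Lambda=\mathbb R\mathbf 1$. Its complement has smaller dimension. Indeed, $\mathcal U$ is invariant under rescaling rows, so it contains a general tuple with unit row sums. The second condition is generic because $mK\ge m+n-1$.

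If $L,L'\in\mathcal G^\circ$ and $V_L=V_{L'}$, Theorem 3.5 shows that $L$ is obtained from $L'$ by scaling the blocks by scalars $\lambda_y$. The image of $\mathbf 1$ lies in the complexification of $L\cap\Lambda$. So the $\lambda_y$ are equal, and $L=L'$.

The relation $V_L=V_{L'}$ is semialgebraic. By the last paragraph, each $L'\in\mathcal G\setminus\mathcal G^\circ$ is related to at most one $L\in\mathcal G^\circ$. These $L$ form a set of smaller dimension, which we discard. The map $C\mapsto L$ is a submersion on matrices of rank $n$, so almost every stochastic $C$ remains.

Fix such a $C$, and let $C'$ be any stochastic tuple with $V_C\subset V_{C'}$. Since $\dim V_C=\dim D$, the two irreducible varieties are equal. The stacked matrix $C'$ has rank $n$, as otherwise $\dim V_{C'}\le\rho(m+n-1-\rho)$. Hence $L'=L$. We have shown that

$$
V_C\subset V_{C'}\implies C=C'G\ \text{ for an invertible }G. \tag{6}
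$$

Here $G\mathbf 1=\mathbf 1$, because $C'G\mathbf 1=\mathbf 1=C'\mathbf 1$.

**Step II: the mechanism.** Take densities with respect to a common dominating measure. Equal training distributions give $\Phi_C(W(x))=\Phi_{C'}(W'(x))$ almost everywhere. So $W(x)$ lies in the algebraic cone $D\cap\Phi_C^{-1}(V_{C'})$. By regularity, this cone is all of $D$, and (6) applies.

Now $\Phi_C(G^{-1}W'(x))=\Phi_C(W(x))$. Part 1 of Theorem 3.5 and regularity give $W'=GW$ almost everywhere on $\{W\ne0\}$. The integral of $W'$ over that set is $G\mathbf 1\mathbf 1^\top=\mathbf 1\mathbf 1^\top$, which is its total mass. So $W'=0$ almost everywhere on the complement.

Finally, $\bar p^\top=\bar p'^\top G$. Hence $\bar p'^\top W'=\bar p^\top W$. ∎

#### A.2.2 Proof for Corollary 3.3

By Theorem 3.2, the data determine the set of functions

$$
\{x\mapsto p^\top W(x):p\in\mathbb R^n,\ p\cdot\mathbf 1=1\}.
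$$

If such a function is nonnegative almost everywhere, then $p^\top W(x)\mathbf 1\ge0$. With anchors, the normalized vectors $W(x)\mathbf 1$ approach every coordinate vector on sets of positive measure, so $p\ge0$. The same argument shows that $p^\top W=0$ forces $p=0$. The nonnegative members of the set therefore form a simplex whose vertices are the rows of $W$. ∎

#### A.2.3 Proof for Theorem 3.4

**Step I: an invisible direction.** Call $C$ *ambiguous* if there is a positive rank-$\rho$ matrix $W$ at which $d\Phi_C$ has maximal rank, and a real tangent vector $\dot W$ to $D$, such that

$$
\Phi_C(\dot W)=0,\qquad \bar p^\top\dot W\text{ and }\bar p^\top W\text{ are linearly independent}.
$$

We show that almost every $C$ is ambiguous.

*Case 1: $m(K-1)<n-1$.* Take $W=\sum_{i=1}^\rho b_ia_i^\top$ with general positive factors. The column space $L$ has dimension $\min(n,mK)$. It therefore meets the $m$-dimensional space $\{(\lambda_yC_yb_1)_y:\lambda\in\mathbb R^m\}$ in dimension at least two. So there are $v$ and a nonconstant $\lambda$ with $C_yv=\lambda_yC_yb_1$ for all $y$.

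The columns $\dot w_y=a_{1y}(v-\lambda_yb_1)$ form a tangent vector killed by $\Phi_C$. The vector $\dot W^\top\bar p$ is not a multiple of $a_1$, which settles $\rho=1$. If $\rho\ge2$, this nonzero vector does not depend on $a_2$, while $W^\top\bar p$ sweeps an open set as $a_2$ varies. So a general $a_2$ works.

*Case 2: $m(K-1)\ge n-1$.* The hypothesis of the theorem then forces $\rho\ge2$. In this case we allow all real $C$ with unit row sums. Choose a general positive $W$ of rank $\rho$. Its columns are pairwise independent and satisfy $C_yw_y\ne0$. Since $\dim D>mK$, there is a nonzero tangent vector $\dot W$ with $\Phi_C(\dot W)=0$.

Suppose that $p^\top\dot W$ and $p^\top W$ were dependent for all $p$. Then, as polynomials in $p$,

$$
(p\cdot\dot w_y)(p\cdot w_j)=(p\cdot\dot w_j)(p\cdot w_y).
$$

Unique factorization makes each $\dot w_y$ a multiple of $w_y$, and $C_y\dot w_y=0$ then gives $\dot W=0$. So the two vectors are independent for almost every $p$ with $p\cdot\mathbf 1=1$.

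Replace each $C_y$ by $T_yC_y$, where $T_y$ is invertible with unit row sums. The kernel of $d\Phi_C$ does not change. The vector $\bar p$ is an affine function of $(T_y)$. For general $C$, this function is onto $\{p\cdot\mathbf 1=1\}$, because the $m(K-1)$ row differences within labels span $\mathbf 1^\perp$.

Thus $TC$ is ambiguous for almost every pair $(C,T)$. By Fubini's theorem, some invertible $T$ works for almost every $C$. As $C\mapsto TC$ is an affine bijection, almost every $C$ is ambiguous.

**Step II: resampling the posterior.** Fix a positive ambiguous $C$ and a regular mechanism. Take densities with respect to the pooled law $\mu$ of $X$. Then $W(X)$ has a density on the slice $\|\Phi_C(W)\|_1=mK$ of the positive rank-$\rho$ matrices. Let

$$
h_y(W)=\frac{\bar p\cdot w_y}{\sum_j\bar p\cdot w_j}
$$

be the balanced posterior. By ambiguity, for some $y$ the rank of $d(\Phi_C,h_y)$ exceeds the maximal rank of $d\Phi_C$ at one point. Since $D$ is irreducible, this holds at almost every point.

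The kernel of $d\Phi_C$ is tangent to the slice. By the constant rank theorem, almost all of the slice is therefore covered by countably many charts $(u,v)$ in which $\Phi_C$ is an injective function of $u$ and $h_y=v_1$. Consequently, given $O=\Phi_C(W(X))$, the conditional law of $h_y(W(X))$ almost surely has no atoms.

Let $\xi(X)$ be this conditional distribution function evaluated at $h_y(W(X))$. It is uniform on $[0,1]$ and independent of $O$. Choose a measurable $\Theta$ such that $\Theta(o,\cdot)$ maps the uniform law to the conditional law of $W(X)$ given $O=o$. Define

$$
W^t(x)=\Theta\big(\Phi_C(W(x)),\ \xi(x)+t \bmod 1\big).
$$

For each $t$, the matrix $W^t(X)$ has the same law as $W(X)$. So $W^t$ is nonnegative, integrates to $\mathbf 1\mathbf 1^\top$, and is a regular mechanism of rank $\rho$. Also $\Phi_C(W^t(x))=\Phi_C(W(x))$ almost everywhere, so the training distributions agree.

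For uniform $t$, the matrices $W^t(X)$ and $W(X)$ are conditionally independent given $O$. The absence of atoms gives $h_y(W^t(X))\ne h_y(W(X))$ almost surely. By Fubini's theorem, $W'=W^t$ works for almost every $t$. ∎

### A.3 Balanced Mini-batch Sampling

#### A.3.1 Proof for Theorem 3.6

On the compact semialgebraic set $\mathcal S=\mathcal C\times\mathcal W^{M+1}$, write $\zeta=(C,W_0,\dots,W_M)$ and define

$$
\Psi(\zeta)=\big(\eta(C,W_i)\big)_{i=0}^M,\qquad T(\zeta)=\omega(C,W_0).
$$

Both maps are semialgebraic, $\Psi$ is continuous, and $T$ is bounded. Call $\zeta$ *determined* if $T$ is constant on the fiber of $\Psi$ through $\zeta$.

**Step I: almost every $\zeta$ is determined.** Fix $C\in\mathcal U$ satisfying (6). For each $C'\in\mathcal C$ with $V_C\not\subset V_{C'}$, the condition $\Phi_C(W)\in V_{C'}$ has positive codimension in $\mathcal W$. The tuples $(W_1,\dots,W_M)$ that satisfy it for some common such $C'$ form a set of dimension at most

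$$
\dim\mathcal C+M(\dim\mathcal W-1)<M\dim\mathcal W.
$$

Outside this set, $\Psi(\zeta')=\Psi(\zeta)$ forces $C=C'G$. For general $W_0$, part 1 of Theorem 3.5 then makes $W'_0$ proportional to $GW_0$. Hence $T(\zeta')=T(\zeta)$.

**Step II: a Lipschitz bound.** Let $I=\Psi(\mathcal S)$, and let $I_0$ be the image of the determined points. These points are dense in $\mathcal S$, so $I_0$ is dense in $I$ and $\dim(I\setminus I_0)<\dim I$. On $\Psi^{-1}(I_0)$ we have $T=g\circ\Psi$ for a semialgebraic $g$. By stratification, there is a closed semialgebraic $I_1\subset I$ of smaller dimension such that $I\setminus I_1\subset I_0$ is a $C^1$ submanifold on which $g$ is $C^1$.

The Zariski closure of $\mathcal S$ is irreducible and $\Psi$ is rational. So $d\Psi$ has rank $\dim I$ almost everywhere, and $\Psi^{-1}(I_1)$ is null. For every other $\zeta$, the map $g$ is Lipschitz on a neighborhood of $\Psi(\zeta)$ in $I$. Since $T$ is bounded, there is a finite $A(\zeta)$ with

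$$
\|T(\zeta')-T(\zeta)\|\le A(\zeta)\,\|\Psi(\zeta')-\Psi(\zeta)\|\qquad\text{for all }\zeta'\in\mathcal S.
$$

By Fubini's theorem and regularity, for almost every $C$ this holds almost surely at the true $\zeta$. The true $\zeta$ is feasible in Algorithm 1, so a minimizer $\hat\zeta$ satisfies

$$
\|\Psi(\hat\zeta)-\Psi(\zeta)\|\le2\sqrt{M+1}\,\max_i\|\hat\eta(x_i)-\eta(x_i)\|.
$$

Combining the last two inequalities proves the theorem. ∎

## B Discussions and Limitations

**Cases not decided.** We do not settle the equality $mK=\rho(m+n-\rho)$. It occurs only when $m$ divides $\rho(n-\rho)$, and it affects the environment count by one. We also do not decide identifiability of $p^B$ inside families (a) and (b). For those values of $m,n,\rho$, Theorem 3.2 applies with $K=n$ and $K=3$, respectively.

Both families are true exceptions to geometric reconstruction.

- In (b), with the notation of Section 4, $V_C$ is given by $\det(\operatorname{diag}(t)-Q)=0$. This equation is unchanged by transposing $Q$.
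- In (a), $V_C$ consists of the tuples whose images in $\mathbb C^n/\sum_y\ker C_y$ are dependent. It is therefore preserved by automorphisms of the first block that induce the identity on this quotient. Such automorphisms can move $C_1(\ker C_2)$, which the transformations in part 2 of Theorem 3.5 leave fixed.

**Assumptions.** The covariate is finite, the rank constraint is exact, and $n$ and $\rho$ are known. Regularity excludes degenerate posteriors, such as those of a covariate that can be read perfectly from the input. The thresholds for such mechanisms may differ.

**Computation.** Algorithm 1 solves a nonconvex problem, and we give no polynomial-time method for it. The factor $A$ in Theorem 3.6 is not uniform, and it may be large when the environments are similar. We have not evaluated the method empirically.
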